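# WHICH LINEAR COMPLEMENTARITY PROBLEMS DOES THE LIANG–ZENG NETWORK FLOW SOLVE UNDER EVERY DECOMPOSITION?

Claude

*Autonomous unpublished manuscript*

Liang and Zeng solve linear complementarity problems with a positive definite matrix $M=M_1+\dots+M_N$ by a projected flow on a connected undirected network. A large consensus gain $\gamma$ compensates for arbitrary local matrices $M_i$. We determine all matrices $M$ for which this compensation is possible, where solving means that all trajectories converge and all equilibria are stable. They form exactly the interior of the set of matrices whose solvable problems are all solved by a single agent. This class contains matrices that no positive diagonal scaling makes monotone. On it, for large $\gamma$, convergence is globally exponential, uniformly in the right-hand side, with the sharp rate $(1+o(1))\mu/\gamma$, where $\mu$ is the algebraic connectivity. For a singular positive semidefinite $M$ with symmetric local matrices, we also find an exact threshold on the decomposition. Below it, every large gain solves all solvable problems. At or above it, no gain does.

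*Keywords:* distributed algorithm, linear complementarity problem, multi-agent network, projected dynamical system, semistability

*Classification:* 90C33, 68W15

## 1. INTRODUCTION

Network flows let a group of agents solve equations, optimization problems and games while each agent keeps its own data [19]. For the linear complementarity problem (LCP) [4], such a flow was designed by Liang and Zeng [13]. It combines a projection at every agent with a proportional-integral coupling of the kind used in [18]. Its data model is unusually free: the matrix is a sum of arbitrary local matrices, and only the sum is assumed positive definite. One large gain absorbs whatever the decomposition does. We ask for which matrices a gain can do this.

Earlier work gives sufficient conditions in related settings. Strongly coupled smooth agents follow their averaged dynamics [9], and this idea has been applied to optimization with nonconvex local costs [10]. Without constraints, linear convergence is also known under the Polyak–Łojasiewicz and restricted secant inequalities [3, 20]. With constraints, exponentially convergent flows are available under strong convexity [11, 12], and a primal-dual iteration with added smoothing handles nonconvex quadratic programs [21]. The gain in [13] makes the network operator monotone, which is an instance of elicitable monotonicity [17]. That condition is relaxed to semimonotonicity in [6].

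These methods do not settle our question. We have neither a cost function nor a monotonicity inequality in general. Different agents may sit on different faces of the orthant, which obstructs averaging, and the equilibrium multipliers are not unique.

Our starting point is that the componentwise *minimum* of the agents' estimates obeys the single-agent inclusion up to an additive perturbation. For connected undirected graphs we obtain the following results.

- Every decomposition can be compensated, with convergent trajectories and stable equilibria, if and only if the single-agent flow is globally asymptotically stable for every right-hand side (Theorem 3.9). For a positive semidefinite matrix, not necessarily symmetric, this means that no principal submatrix has an eigenvalue on the imaginary axis.
- For these matrices and large gains, convergence is globally exponential. The leading term of the rate is sharp and depends only on the graph and the gain (Theorem 3.6 and Remark 3.7).
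- For symmetric local matrices with a singular positive semidefinite sum, one explicit number decides whether all large gains succeed or every gain fails (Theorem 3.10).

Section 2 collects the tools and states the problem. Section 3 contains the results and their proofs, Section 4 gives two examples, and Section 5 concludes.

## 2. PRELIMINARIES AND PROBLEM FORMULATION

This section recalls four known results and defines the flows to be compared.

### 2.1. Notations and preliminaries

Norms are Euclidean, and vector inequalities are componentwise. We write $A^+$ for the pseudoinverse, $A_{\alpha\alpha}$ for a principal submatrix, and $\mathcal N_K$ for the normal cone to a convex set $K$. The subscript is dropped when $K$ is a nonnegative orthant.

A matrix $A$, symmetric or not, is *positive semidefinite* if $z^TAz\ge0$ for all $z$. It is *positive stable* if its eigenvalues have positive real parts, and a *P-matrix* if its principal minors are positive.

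For an affine map $F$ and a nonempty convex polyhedron $K$, consider

$$\dot v\in-F(v)-\mathcal N_K(v),\qquad v(0)\in K. \tag{1}$$

We call (1) *semistable* if every trajectory converges to an equilibrium and every equilibrium is Lyapunov stable relative to $K$ (cf. [1]).

**Lemma 2.1.** ([2, Proposition 3.3 and Theorem 3.17]) Inclusion (1) has a unique solution on $[0,\infty)$. It is locally Lipschitz, and its right derivative exists and satisfies (1) at every $t\ge0$.

Dots denote right derivatives. Since normal cones are monotone, any two solutions satisfy

$$\tfrac12\tfrac{d}{dt}\|v-v'\|^2\le-(v-v')^T(F(v)-F(v')). \tag{2}$$

The same argument and Gronwall's inequality give continuous dependence on $v(0)$ and $F$.

**Lemma 2.2.** (Skorokhod; [8, Lemma 3.6.14]) Let $\psi:[t_0,t_1]\to\mathbb R$ be continuous with $\psi(t_0)\ge0$. There is a unique continuous nondecreasing $\ell$ such that $\ell(t_0)=0$, $\psi+\ell\ge0$, and $\ell$ increases only where $\psi+\ell=0$. It is given by $\ell(t)=\max_{s\le t}\max\{-\psi(s),0\}$. Hence $\psi\mapsto\psi+\ell$ is 2-Lipschitz in the supremum norm.

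**Lemma 2.3.** (Robinson [16]) Suppose that the equilibrium set $\mathcal Z$ of (1) is nonempty. There are $\varepsilon,C>0$ such that $\operatorname{dist}(v,\mathcal Z)\le C\|b\|$ whenever $b\in F(v)+\mathcal N_K(v)$ and $\|b\|\le\varepsilon$.

**Lemma 2.4.** (Dafermos and Slemrod [5]) Suppose that the flow of (1) is nonexpansive in a norm induced by an inner product. Then it acts as a group of affine isometries on the convex hull of the $\omega$-limit set of any bounded trajectory. In particular, trajectories in that set are real analytic.

### 2.2. Problem formulation

The solution set of LCP$(q,M)$ is

$$\mathrm{SOL}(q,M)=\{z\in\mathbb R^n_+ : Mz+q\ge0,\ z^T(Mz+q)=0\}.$$

It is a singleton for every $q$ if and only if $M$ is a P-matrix [4, Theorem 3.3.7].

Agent $i$ holds $(q_i,M_i)$, where $\sum_iM_i=M$ and $\sum_iq_i=q$. We call $\mathbf q=col\{q_1,\dots,q_N\}$ *solvable* if $\mathrm{SOL}(q,M)\ne\emptyset$. The next assumption holds throughout.

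**Assumption 1.** The communication graph is undirected and connected, and $N\ge2$.

Let $[a_{ik}]$ be its adjacency matrix, $L$ its Laplacian, and $\mu$ the smallest positive eigenvalue of $L$. The flow of [13] is

$$\begin{cases}\dot x_i\in-(M_ix_i+q_i)-\gamma\sum_ka_{ik}(x_i-x_k)-\sum_ka_{ik}(\lambda_i-\lambda_k)-\mathcal N(x_i),\\ \dot\lambda_i=\sum_ka_{ik}(x_i-x_k),\end{cases} \tag{3}$$

with $x_i(0)\ge0$. Put $\mathbf L=L\otimes I_n$, $\mathbf M=\operatorname{diag}\{M_1,\dots,M_N\}$ and $\mathbf H=\mathbf M+\gamma\mathbf L$. The stacked state $v=(x,\lambda)$ satisfies

$$\dot x=-g+r,\quad\dot\lambda=\mathbf Lx,\qquad g=\mathbf Hx+\mathbf q+\mathbf L\lambda,\quad r\ge0,\quad r^Tx=0. \tag{4}$$

The range of $\mathbf L$ consists of the vectors whose $N$ blocks sum to zero. Summing blocks, as in [13, Theorem 3.3], shows for any $M$ that the equilibrium set is

$$\mathcal Z=\{(\mathbf 1\otimes z,\lambda): z\in\mathrm{SOL}(q,M),\ \mathbf M(\mathbf 1\otimes z)+\mathbf q+\mathbf L\lambda\ge0\}, \tag{5}$$

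and that every solution $z$ occurs in it.

An agent holding all the data would run

$$\dot z\in-(Mz+q)-\mathcal N(z), \tag{6}$$

whose equilibria are the solutions of the LCP. We define two classes of $n\times n$ matrices.

- $M\in\mathcal C$ if (6) is semistable whenever $\mathrm{SOL}(q,M)\neq\emptyset$.
- $M\in\mathcal S$ if (6) has a globally asymptotically stable equilibrium for every $q$.

Our problem is to find all $M$ such that, for every decomposition and every solvable $\mathbf q$, some gain makes (3) semistable.

## 3. MAIN RESULTS

We first relate the two flows and study the class $\mathcal S$. We then show that $\mathcal S$ answers the problem, and finally treat singular symmetric matrices. Unless stated otherwise, $C$ is a constant that depends only on $M_1,\dots,M_N$ and $L$, while $C_T$ may also depend on $T$. Neither depends on $\gamma$ or $\mathbf q$.

### 3.1. The minimum of the estimates

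Call $\xi=col\{\xi_1,\dots,\xi_N\}$ *grounded* if for each coordinate $j$ there is an agent $i$ with $\xi_{ij}=0$. Grounded vectors form a closed cone that meets $\ker\mathbf L$ only at zero. By compactness,

$$\|\xi\|^2\le C\,\xi^T\mathbf L\xi\quad\text{and}\quad\|\xi\|\le C\|\mathbf L\xi\|\qquad\text{for grounded }\xi. \tag{7}$$

Along a trajectory of (3), define

$$m=\min\{x_1,\dots,x_N\}\ \text{(componentwise)},\qquad e=x-\mathbf 1\otimes m.$$

Both functions are locally Lipschitz and nonnegative. Moreover, $e$ is grounded and $\mathbf Le=\mathbf Lx$.

**Lemma 3.1.** For all $t$ we have $r^Te=0$ and

$$\sum_i\dot x_i=-(Mm+q)-\sum_iM_ie_i+\sum_ir_i,\qquad-\sum_ir_i\in\mathcal N(m). \tag{8}$$

For almost all $t$, the vector $\dot e$ is grounded and $r^T\dot x=r^T\dot e=0$.

*Proof.* If $r_{ij}>0$, then $x_{ij}=0$, and hence $m_j=e_{ij}=0$. This gives $r^Te=0$ and the inclusion in (8). The identity in (8) is the sum of the blocks of (4). Finally, a nonnegative function has zero derivative at any zero where it is differentiable from both sides. Apply this to $x_{ij}$ and $e_{ij}$. □

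**Lemma 3.2.** Let $z$ solve $N\dot z\in-(Mz+q)-\mathcal N(z)$ with $z(t_0)=m(t_0)$, and let $0\le t_1-t_0\le T$. Then

$$\max_{[t_0,t_1]}\|m-z\|\le C_T\max_{[t_0,t_1]}\|e\|.$$

*Proof.* By (8), $Nm$ is obtained by applying the map of Lemma 2.2, componentwise, to

$$Nm(t_0)-\int_{t_0}^t\Big(Mm+q+\sum_iM_ie_i\Big)ds-\sum_i\big(e_i(t)-e_i(t_0)\big).$$

Likewise, $Nz$ is obtained from $Nm(t_0)-\int_{t_0}^t(Mz+q)\,ds$. Thus $\Delta(t)=\max_{[t_0,t]}\|m-z\|$ satisfies $\Delta(t)\le C\int_{t_0}^t\Delta\,ds+C_T\max_{[t_0,t_1]}\|e\|$. Gronwall's inequality finishes the proof. □

### 3.2. The single-agent flow

The definition of $\mathcal S$ asks for neither a rate nor uniformity in $q$. Both hold automatically.

**Lemma 3.3.** Let $M\in\mathcal S$. There are $c_0,c_1>0$ such that, for every $q$, every trajectory of (6) satisfies

$$\|z(t)-z^*\|\le c_0\exp(-c_1t)\|z(0)-z^*\|,$$

where $z^*$ is the solution of LCP$(q,M)$.

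*Proof.* Put $w^*=Mz^*+q$ and $\zeta=z-z^*$. Then

$$\dot\zeta\in-M\zeta-w^*-\mathcal N(z^*+\zeta). \tag{9}$$

Every pair $z^*,w^*\ge0$ with $z^{*T}w^*=0$ arises from some $q$. We claim that there is $\tau>0$ such that, for all such pairs, all solutions of (9) satisfy

$$\|\zeta(\tau)\|\le\tfrac12\max_{[0,\tau]}\|\zeta\|. \tag{10}$$

Suppose not. Scaling $(\zeta,z^*,w^*)$ by positive factors, we find $\tau_k\to\infty$ and solutions $\zeta^k$, with pairs $(z^k,w^k)$, such that $\|\zeta^k\|\le1$ on $[0,\tau_k]$ and $\|\zeta^k(\tau_k)\|>1/2$.

The pairs can be made bounded. If $z^k_j>2$, the $j$th constraint is inactive on $[0,\tau_k]$, and it remains so when $z^k_j$ is replaced by $2$. If $w^k_j>\|M\|+1$, then $z^k_j=0$ and $\dot\zeta^k_j\le-1$ whenever $\zeta^k_j>0$. Hence $\zeta_j^k=0$ on $[1,\tau_k]$, and (9) remains true there when $w^k_j$ is replaced by $\|M\|+1$. Working on $[1,\tau_k]$ and passing to a subsequence, we may therefore assume that the pairs converge.

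Global asymptotic stability is uniform on compact sets of initial points. So there is $\tau'$ such that, for the limit pair, $\|\zeta(0)\|\le1$ implies $\|\zeta(\tau')\|\le1/4$. Along a further subsequence, $\zeta^k(\tau_k-\tau')$ converges. Continuous dependence gives $\limsup\|\zeta^k(\tau_k)\|\le1/4$, a contradiction. This proves (10).

Let $A_k$ be the maximum of $\|\zeta\|$ on $[k\tau,(k+1)\tau]$. Time shifts of (10) give $A_k\le\frac12\max\{A_{k-1},A_k\}$, so $A_k\le A_{k-1}/2$. Also, $A_0\le\exp(\|M\|\tau)\|\zeta(0)\|$ by (2). □

We will use the following test problems. For a nonempty index set $\alpha$, let

$$z^*=\text{the indicator vector of }\alpha,\qquad w^*=\mathbf 1-z^*,\qquad q=w^*-Mz^*. \tag{11}$$

A solution of $\dot\zeta_\alpha=-M_{\alpha\alpha}\zeta_\alpha$, extended by zero outside $\alpha$, solves (9) as long as it is small. Consequently, *if $M\in\mathcal C$, then all eigenvalues of each $M_{\alpha\alpha}$ have nonnegative real parts.*

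**Proposition 3.4.**

1. A matrix belongs to $\mathcal S$ if and only if it is a P-matrix in $\mathcal C$.
2. $\mathcal S$ is the interior of $\mathcal C$, and all principal submatrices of a matrix in $\mathcal S$ are positive stable.
3. Let $DM$ be positive semidefinite for some positive diagonal $D$. Then $M\in\mathcal S$ if and only if all principal submatrices of $M$ are positive stable.

*Proof.* Statement 1 follows from the characterization of P-matrices by unique solvability.

For statement 2, we first show that $\mathcal S$ is open. Let $M\in\mathcal S$ and choose $\tau$ with $c_0\exp(-c_1\tau)\le1/4$. A matrix $M'$ near $M$ is a P-matrix. Given $q$, let $z^*$ solve LCP$(q,M')$ and put $w^*=M'z^*+q$. For this pair, compare the solutions $\zeta$ and $\zeta'$ of (9) with matrices $M$ and $M'$ and the same initial point. Gronwall's inequality gives

$$\|\zeta'(\tau)-\zeta(\tau)\|\le C\|M'-M\|\,\|\zeta(0)\|.$$

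If $M'$ is close enough to $M$, then $\|\zeta'\|$ at least halves over each interval of length $\tau$, for every $q$. Together with (2), this gives $M'\in\mathcal S$. Hence $\mathcal S\subset\operatorname{int}\mathcal C$.

Conversely, if $M\in\operatorname{int}\mathcal C$, then $M-\varepsilon I\in\mathcal C$ for some $\varepsilon>0$. By the test (11), every $M_{\alpha\alpha}$ is positive stable. Thus $M$ is a P-matrix and $M\in\mathcal S$.

In statement 3, only sufficiency remains. Since $M$ is a P-matrix, (6) has a unique equilibrium $z^*$. The flow is nonexpansive in the norm $(z^TDz)^{1/2}$, because $D\mathcal N(z)=\mathcal N(z)$. Hence $z^*$ is stable and all trajectories are bounded.

Take a trajectory $z$ inside an $\omega$-limit set $\Omega$, and let $\alpha$ index its components that are not identically zero. By Lemma 2.4, these components vanish only at isolated times. Therefore $\dot z_\alpha=-M_{\alpha\alpha}z_\alpha-q_\alpha$, and $z$ converges. Its limit is an equilibrium, so $z^*\in\Omega$. Stability now gives $\Omega=\{z^*\}$. □

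In particular, $M\in\mathcal S$ whenever $DM$ is positive definite. This case is known; see [15] for the version with box constraints.

### 3.3. Convergence analysis

Let $M\in\mathcal S$ and fix a decomposition. Given $\mathbf q$, let $z^*$ be the solution of the LCP, and put $w^*=Mz^*+q$ and $x^*=\mathbf 1\otimes z^*$. Define

$$y(\lambda)=\mathbf Mx^*+\mathbf q+\mathbf L\lambda,\qquad\Lambda=\{\lambda:y(\lambda)\ge0\}.$$

The blocks of $y(\lambda)$ sum to $w^*$, and $\mathcal Z=\{x^*\}\times\Lambda$. We follow the two errors

$$\delta(t)=\|x(t)-x^*\|,\qquad d(t)=\operatorname{dist}(\lambda(t),\Lambda).$$

**Lemma 3.5.** There are $T>1$ and $B,\gamma_0>0$, depending only on $M_1,\dots,M_N$ and $L$, with the following property. For $\gamma\ge\gamma_0$ and any $\mathbf q$, every trajectory satisfies, with $\sigma=\delta(0)+d(0)/\gamma$,

$$\max_{[0,T]}\|v(t)-v(0)\|\le B\sigma, \tag{12}$$

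$$\delta(T)\le\tfrac12\delta(0)+B\gamma^{-1}d(0), \tag{13}$$

$$d(T)\le\big(1-T\mu\gamma^{-1}+B\gamma^{-3/2}\big)d(0)+B\gamma^{-1/2}\delta(0). \tag{14}$$

*Proof.* Let $\gamma\ge1$ and $T>1$. The value of $T$ is chosen in Step 3.

*Step 1: an obstacle problem with the multiplier frozen.* Put $y_0=y(\lambda(0))$, and minimize $\frac\gamma2u^T\mathbf Lu+y_0^Tu$ over $u\ge0$. Adding $\mathbf 1\otimes b$ to $u$, with $b\ge0$, changes the cost by $w^{*T}b\ge0$. We may thus restrict to grounded $u$, where the cost is coercive by (7). So there is a grounded minimizer $u$, and

$$\hat r:=y_0+\gamma\mathbf Lu\ge0,\qquad\hat r^Tu=0,\qquad\hat r^Tx^*=w^{*T}z^*=0.$$

The first relation says that $\lambda(0)+\gamma u\in\Lambda$. As $\Lambda+\ker\mathbf L=\Lambda$, we get $d(0)\le\gamma\operatorname{dist}(u,\ker\mathbf L)$, whence

$$\gamma^2u^T\mathbf Lu\ge\mu\,d(0)^2. \tag{15}$$

Let $\lambda^*$ be the point of $\Lambda$ nearest to $\lambda(0)$. Since $u^Ty(\lambda^*)\ge0$,

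$$\gamma u^T\mathbf Lu=-u^Ty_0\le-u^T\mathbf L(\lambda(0)-\lambda^*). \tag{16}$$

By (7) and (16), $\|u\|\le Cd(0)/\gamma$. Expanding the square and using (15) and (16), we obtain

$$\|\lambda(0)+T\mathbf Lu-\lambda^*\|^2\le\big(1-2T\mu\gamma^{-1}+C_T\gamma^{-2}\big)d(0)^2. \tag{17}$$

*Step 2: comparison with the frozen state.* Define

$$\xi=x-x^*-u,\qquad\eta=\lambda-\lambda(0),\qquad J=\tfrac\gamma2\xi^T\mathbf L\xi+\hat r^Tx\ge0.$$

Then $\dot\eta=\mathbf L\xi+\mathbf Lu$, and

$$g=\hat r+\gamma\mathbf L\xi+\phi,\qquad\text{where }\phi=\mathbf L\eta+\mathbf M(\xi+u).$$

Since $\xi^T\hat r=x^T\hat r$ and $\xi^Tr=-(x^*+u)^Tr\le0$, we have

$$\tfrac12\tfrac d{dt}\big(\|\xi\|^2+\|\eta\|^2\big)\le-J-\xi^T\mathbf M(\xi+u)+\eta^T\mathbf Lu.$$

Also $\|\xi(0)\|+\|u\|\le C\sigma$. Gronwall's inequality gives

$$\|\xi(t)\|^2+\|\eta(t)\|^2+\int_0^tJ\,ds\le C\exp(Ct)\,\sigma^2, \tag{18}$$

which implies (12). Furthermore, $\|\mathbf L\xi\|^2\le CJ/\gamma$, so

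$$\|\lambda(T)-\lambda(0)-T\mathbf Lu\|=\Big\|\int_0^T\mathbf L\xi\,dt\Big\|\le C_T\gamma^{-1/2}\sigma.$$

Together with (17) and $\sqrt{1+s}\le1+s/2$, this proves (14).

*Step 3: contraction of the primal error.* By Lemma 3.1, $\dot x^Tg=-\|\dot x\|^2$ almost everywhere. Hence, almost everywhere on $[0,T]$,

$$\dot J=\dot x^T(g-\phi)\le\tfrac14\|\phi\|^2\le C_T\sigma^2.$$

By (18), $J\le C\sigma^2$ at some time in $[0,1]$. Therefore $J\le C_T\sigma^2$ on $[1,T]$. As $\mathbf Le=\mathbf L\xi+\mathbf Lu$, inequality (7) yields

$$\max_{[1,T]}\|e\|\le C_T\gamma^{-1/2}\sigma+C\gamma^{-1}d(0).$$

Estimate (18) also gives $\|m(1)-z^*\|\le\delta(1)\le C\sigma$, with a constant independent of $T$. Apply Lemma 3.2 on $[1,T]$, and Lemma 3.3 with time divided by $N$. The result is

$$\delta(T)\le\sqrt N\|m(T)-z^*\|+\|e(T)\|\le\big(C\exp(-c_1T/N)+C_T\gamma^{-1/2}\big)\sigma+C_T\gamma^{-1}d(0).$$

Choose $T$ and then $\gamma_0$ so that the coefficient of $\sigma$ is at most $1/2$. This proves (13). □

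**Theorem 3.6.** Under Assumption 1, let $M\in\mathcal S$ and fix any decomposition of $M$. There are $\gamma^*,C>0$ such that, for all $\gamma\ge\gamma^*$ and all $\mathbf q$, every trajectory of (3) converges to an equilibrium $v^\infty$, and

$$\|v(t)-v^\infty\|\le C\exp(-\rho t)\operatorname{dist}(v(0),\mathcal Z),\qquad\rho=\frac\mu\gamma-\frac C{\gamma^{3/2}}>0. \tag{19}$$

In particular, (3) is semistable, and every $x_i(t)$ tends to the solution of LCP$(q,M)$.

*Proof.* Put $\delta_k=\delta(kT)$, $d_k=d(kT)$, and

$$\Phi_k=d_k+4B\gamma^{-1/2}\delta_k,\qquad\theta=1-T\mu\gamma^{-1}+(B+4B^2)\gamma^{-3/2}.$$

For large $\gamma$ we have $\theta\ge3/4$ and $\gamma(1-\theta)\ge T\mu/2$. By (13) and (14),

$$\Phi_{k+1}\le\theta d_k+3B\gamma^{-1/2}\delta_k\le\theta\Phi_k.$$

Thus $d_k\le\theta^k\Phi_0$, and iterating (13) gives $\delta_k\le2^{-k}\delta_0+4B\gamma^{-1}\theta^k\Phi_0$. It follows that

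$$\sum_{l\ge k}\big(\delta_l+\gamma^{-1}d_l\big)\le2^{1-k}\delta_0+\frac{C\theta^k\Phi_0}{\gamma(1-\theta)}\le C\theta^k(\delta_0+d_0).$$

By (12), $v(t)$ converges, and $\|v(t)-v^\infty\|\le C\theta^k(\delta_0+d_0)$ for $t\ge kT$. The limit lies in $\mathcal Z$ because $\delta_k,d_k\to0$. Since $\theta\le\exp(\theta-1)$, we obtain (19).

Finally, (19) implies $\|v(t)-v(0)\|\le2C\operatorname{dist}(v(0),\mathcal Z)$, so every equilibrium is stable. □

Near an equilibrium with $z^*>0$, no constraint is active. The deviations from it then obey

$$\dot\xi=-\mathbf H\xi-\mathbf L\eta,\qquad\dot\eta=\mathbf L\xi. \tag{20}$$

A number $s\ne0$ is an eigenvalue of (20) if and only if $P(s)=s^2I+s\mathbf H+\mathbf L^2$ is singular.

**Remark 3.7.** The leading term in (19) is sharp for every decomposition. Write $P(s)$ in an orthonormal eigenbasis of $\mathbf L$, divide the $n$ rows belonging to $\ker\mathbf L$ by $s$, and set $s=\omega/\gamma$. As $\gamma\to\infty$, the matrix tends to a block triangular one. Its determinant tends, locally uniformly in $\omega$, to

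$$\det(M/N)\prod_k(\omega\mu_k+\mu_k^2)^n,$$

where $\mu_k$ runs through the positive eigenvalues of $L$. By Hurwitz's theorem, (20) has an eigenvalue $-(1+o(1))\mu/\gamma$.

For positive definite $M$, exponential convergence is asserted in [13, Theorem 3.6], but the Lyapunov argument there gives no rate. Our Theorem 3.6 supplies one for large $\gamma$.

### 3.4. The converse

When $M$ is singular, the action of the local matrices on $\ker M$ becomes decisive. Define

$$h=\max\left\{\frac{\|\mathbf L^+\mathbf Mp\|}{\|p\|}:\ p=\mathbf 1\otimes b,\ \ 0\ne b\in\ker M\right\}, \tag{21}$$

and put $h=0$ if $M$ is nonsingular. This number does not involve $\gamma$.

For symmetric $M_i$, the pencil $P(s)$ describes an oscillator with indefinite damping. The next lemma is related to the instability that such damping causes in wave equations [7].

**Lemma 3.8.** If all $M_i$ are symmetric and $h\ge1$, then (20) has an unbounded solution for every $\gamma>0$.

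*Proof.* Let $p$ attain the maximum in (21), and put $u=-(\mathbf L^+)^2\mathbf Mp$. The blocks of $\mathbf Mp$ sum to zero. Hence

$$\mathbf L^2u=-\mathbf Mp=-\mathbf Hp,\qquad p^T\mathbf Hp=0,\qquad\|\mathbf Lu\|^2=-u^T\mathbf Hp=h^2\|p\|^2.$$

Suppose that $h>1$. For small $s>0$,

$$(p+su)^TP(s)(p+su)=s^2(1-h^2)\|p\|^2+O(s^3)<0.$$

The symmetric matrix $P(s)$ is positive definite for large $s$. It is therefore singular at some $s>0$, which is an eigenvalue of (20).

Suppose that $h=1$. The first-order condition for the maximum in (21) says that $p+\mathbf Mu$ is orthogonal to $\mathbf 1\otimes\ker M$. So its block sum lies in the range of $M$ and equals $-Mb'$ for some $b'$. Put $u'=u+\mathbf 1\otimes b'$. Then $p+\mathbf Hu'$ has block sum zero and equals $-\mathbf L\eta_0$ for some $\eta_0$. Substitution shows that

$$\xi(t)=tp+u',\qquad\eta(t)=\eta_0+t\mathbf Lu$$

solves (20). □

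We can now answer the problem of Section 2.2.

**Theorem 3.9.** Fix a graph satisfying Assumption 1. For $M\in\mathbb R^{n\times n}$, the following statements are equivalent.

(a) $M\in\mathcal S$, that is, $M$ lies in the interior of $\mathcal C$.

(b) For every decomposition of $M$ there is $\gamma^*$ such that (3) is semistable for all $\gamma\ge\gamma^*$ and all $\mathbf q$.

(c) For every decomposition of $M$ and every solvable $\mathbf q$, there is some $\gamma>0$ for which (3) is semistable.

*Proof.* Theorem 3.6 shows that (a) implies (b), and (b) clearly implies (c).

Assume (c). For the decomposition $M_i=M/N$, $q_i=q/N$, every trajectory $z$ of (6) gives a trajectory $(\mathbf 1\otimes z(t/N),0)$ of (3), whatever $\gamma$ is. Hence $M\in\mathcal C$. By the test (11), all principal minors of $M$ are nonnegative. In view of Proposition 3.4, it suffices to show that none is zero.

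Suppose that $M_{\alpha\alpha}$ is singular. Take a unit vector $b$ supported in $\alpha$ with $(Mb)_\alpha=0$, and take $z^*,w^*,q$ from (11). Choose $\nu\in\mathbb R^N$ with $\mathbf 1^T\nu=0$ and $\|L^+\nu\|>\sqrt N$. Consider the decomposition

$$M_i=\frac1NM+\nu_ibb^T,\qquad q_i=\frac1Nw^*-M_iz^*.$$

Then $(\mathbf 1\otimes z^*,0)$ is an equilibrium. At a state $x_i=z^*+\xi_ib$, $\lambda_i=\eta_ib$, with $\xi,\eta\in\mathbb R^N$, we have

$$g_i=\frac1N(w^*+\xi_iMb)+\big(\nu_i\xi_i+\gamma(L\xi)_i+(L\eta)_i\big)b.$$

The first term vanishes on $\alpha$. For small $\xi$ it is positive outside $\alpha$, where the reaction $r_i$ cancels it. Thus solutions of

$$\dot\xi=-(\operatorname{diag}\nu+\gamma L)\xi-L\eta,\qquad\dot\eta=L\xi$$

give trajectories of (3) as long as they are small.

This is system (20) with $n=1$ and local matrices $\nu_i$, for which $h=\|L^+\nu\|/\sqrt N>1$. By Lemma 3.8, it has an unbounded solution. Small multiples of that solution show that the equilibrium is unstable for every $\gamma>0$, contradicting (c). □

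### 3.5. A threshold for singular symmetric matrices

Let $M$ be symmetric, positive semidefinite and singular. Then (6) is the projected gradient flow of a convex function, yet Theorem 3.9 shows that some decompositions defeat every gain. We now identify them among the symmetric decompositions. Define $h'$ by (21) with $\mathbf M^T$ in place of $\mathbf M$.

**Theorem 3.10.** Under Assumption 1, let $M$ be symmetric and positive semidefinite.

1. If $hh'<1$, there is $\gamma^*$ such that (3) is semistable for all $\gamma\ge\gamma^*$ and all solvable $\mathbf q$. Each trajectory converges exponentially, with constants that may depend on $\gamma$, $\mathbf q$ and the initial point. The $M_i$ need not be symmetric.
2. If all $M_i$ are symmetric and $h\ge1$, then every equilibrium with $z^*>0$ is unstable, for every $\gamma>0$.

Hence, for symmetric $M_i$, a gain that makes (3) semistable for all solvable $\mathbf q$ exists if and only if $h<1$.

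*Proof.* Statement 2 follows from Lemma 3.8. Equilibria with $z^*>0$ exist, for instance, when $q=-M\mathbf 1$, and $h'=h$ for symmetric $M_i$. So only statement 1 needs proof.

*Step 1: three dissipation relations.* The solutions of the LCP are the minimizers of $f(z)=\frac12z^TMz+q^Tz$ on $\mathbb R^n_+$. Let $f^*$ be the minimum value, and put $p=\mathbf 1\otimes\dot m$, so that $\dot x=p+\dot e$. By Lemma 3.1, $p^Tr=0$ almost everywhere, and (8) gives

$$\tfrac d{dt}f(m)=-p^T\dot x-p^T\mathbf Me. \tag{22}$$

The function

$$U=\tfrac\gamma2e^T\mathbf Le-e^Tg=\tfrac\gamma2e^T\mathbf Le+e^T\dot x$$

is locally Lipschitz. Using $\dot g=\mathbf H\dot x+\mathbf L^2e$ and $\dot e^Tr=0$, we find, almost everywhere,

$$\dot U=\dot e^T\dot x-e^T\mathbf M\dot x-\|\mathbf Le\|^2. \tag{23}$$

Next, apply (2) to $v(t+s)$ and $v(t)$, integrate, divide by $s^2$, and let $s\downarrow0$. By dominated convergence, for all $t_1<t_2$,

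$$\tfrac12\|\dot v(t_2)\|^2-\tfrac12\|\dot v(t_1)\|^2\le-\int_{t_1}^{t_2}\big(\dot x^T\mathbf M\dot x+\gamma\dot e^T\mathbf L\dot e\big)dt. \tag{24}$$

*Step 2: a Lyapunov function.* Choose $\kappa>0$ with $h'+\kappa h<2\sqrt\kappa$. If $hh'>0$, take $\kappa=h'/h$. Otherwise a large or a small $\kappa$ will do. For $p=\mathbf 1\otimes b$ and grounded $e$, set

$$Q(b,e)=\|p\|^2+\kappa\|\mathbf Le\|^2+e^T(\mathbf M^T+\kappa\mathbf M)p.$$

If $b^TMb=0$, then $b\in\ker M$, and $(\mathbf M^T+\kappa\mathbf M)p$ lies in the range of $\mathbf L$. The last term of $Q$ is then at most $(h'+\kappa h)\|\mathbf Le\|\|p\|$ in absolute value. So in this case $Q(b,e)>0$ unless $(b,e)=0$. By compactness, as in Finsler's lemma, there are $K,\varepsilon_0>0$ such that

$$Q(b,e)+Kb^TMb\ge\varepsilon_0\big(\|p\|^2+\|e\|^2\big) \tag{25}$$

for all $b$ and all grounded $e$. Define

$$W=f(m)-f^*+\kappa U+\tfrac K2\|\dot v\|^2.$$

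Substitute $\dot x=p+\dot e$ in (22)–(24). The increment of $W$ over any interval is at most the integral of

$$-Q(\dot m,e)-K\dot m^TM\dot m-K\gamma\,\dot e^T\mathbf L\dot e+C\|\dot e\|\big(\|p\|+\|e\|+\|\dot e\|\big).$$

Since $\dot e$ is grounded, (7), (25) and Young's inequality bound this expression by $-\frac{\varepsilon_0}2(\|p\|^2+\|e\|^2+\|\dot e\|^2)$ for large $\gamma$. Moreover, $\|\dot v\|^2=\|p+\dot e\|^2+\|\mathbf Le\|^2$. We also have $f(m)\ge f^*$ because $m\geq0$, and $U\ge-C\gamma^{-1}\|\dot x\|^2$ by (7). Hence there are $\gamma^*,\varepsilon>0$, independent of $\mathbf q$, such that for $\gamma\ge\gamma^*$,

$$W(t_2)-W(t_1)\le-\varepsilon\int_{t_1}^{t_2}\|\dot v\|^2dt,\qquad W\ge\tfrac K4\|\dot v\|^2. \tag{26}$$

*Step 3: convergence.* From now on, constants may depend on $\gamma$ and $\mathbf q$. We use the error bound technique of [14]. By Lemma 2.3, if $\|\dot v\|$ is at most some $\varepsilon_1>0$, there is a solution $z^*$ with $\|m-z^*\|\le C\|\dot v\|$. Also, $\|e\|\le C\|\mathbf Le\|\le C\|\dot v\|$. Convexity and (8) give

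$$f(m)-f^*\le(Mm+q)^T(m-z^*)\le-\sum_i(\dot x_i+M_ie_i)^T(m-z^*)\le C\|\dot v\|^2.$$

Thus $W\le C\|\dot v\|^2$ whenever $\|\dot v\|\le\varepsilon_1$.

If $\|\dot v(t_0)\|$ is small enough, then $W(t_0)\le K\varepsilon_1^2/4$, and (26) keeps $\|\dot v\|\le\varepsilon_1$ for all $t\ge t_0$. As $W$ is nonincreasing, we get $W(t+1)\le W(t)-(\varepsilon/C)W(t+1)$. Hence, for some $c>0$,

$$\|\dot v(t)\|\le C\exp(-c(t-t_0))\|\dot v(t_0)\|,\qquad t\ge t_0. \tag{27}$$

Such a time $t_0$ exists, since $\int_0^\infty\|\dot v\|^2dt<\infty$ by (26). Therefore $v$ converges exponentially, and its limit lies in $\mathcal Z$ by Lemma 2.3.

*Step 4: stability.* Let $v^*$ be an equilibrium, let $g^*$ be the value of $g$ there, and let $\|v(0)-v^*\|\le\epsilon\le1$. By (2), $\|v-v^*\|\le C\epsilon$ on $[0,1]$. Integrating

$$\|\dot x\|^2=-\dot x^Tg\le-\dot x^Tg^*+\tfrac12\|\dot x\|^2+C\epsilon^2$$

gives $\int_0^1\|\dot x\|^2dt\le C\epsilon$. Also, $\|\dot\lambda\|\le C\epsilon$ on $[0,1]$. So $\|\dot v(t_0)\|\le C\sqrt\epsilon$ for some $t_0\le1$. For small $\epsilon$, (27) then gives $\|v(t)-v^*\|\le C\sqrt\epsilon$ for all $t\ge0$. □

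Three consequences of Theorem 3.10 are worth recording.

- If each agent holds whole rows of $M$, then $M_ib=0$ for $b\in\ker M$, so $h=0$. The row decomposition therefore handles every solvable symmetric positive semidefinite LCP at large gain. The same holds for columns, where $h'=0$.
- For symmetric $M_i$ and $h>0$, the matrix $\mathbf H$ is indefinite for every $\gamma$, since a maximizer in (21) has $p^T\mathbf Hp=0$ and $\mathbf Hp\ne0$. Throughout the range $0<h<1$, the flow converges at large gain although no gain makes it monotone.
- Multiplying all $(q_i,M_i)$ by $\beta>0$ leaves the solutions unchanged and multiplies $h$ and $h'$ by $\beta$. A small common factor therefore removes the instability that no value of $\gamma$ can remove.

## 4. EXAMPLES

This section illustrates the results with two examples that can be checked by hand.

**Example 4.1.** Let

$$M=\begin{bmatrix}1&2&-1\\0&1&2\\3&0&1\end{bmatrix},\qquad X=\begin{bmatrix}3&-2&-1\\-2&4&-2\\-1&-2&3\end{bmatrix}.$$

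Here $z^TMz=(z_1+z_2+z_3)^2$, so $M$ is positive semidefinite but not positive definite. Its diagonal is positive, and its $2\times2$ principal submatrices have trace $2$ and determinants $1,4,1$. The polynomial $\det(sI+M)=s^3+3s^2+6s+16$ is Hurwitz, because $3\cdot6>16$. By Proposition 3.4, $M\in\mathcal S$, and so $M-\varepsilon I\in\mathcal S$ for small $\varepsilon>0$.

The matrix $X$ is a weighted Laplacian, hence positive semidefinite, and $MX$ has zero diagonal. For every positive diagonal $D$,

$$\operatorname{tr}\big(D(M-\varepsilon I)X\big)=-\varepsilon\operatorname{tr}(DX)<0.$$

Thus $D(M-\varepsilon I)$ is never positive semidefinite. By congruence, scaling the columns does not help either. Nevertheless, by Theorem 3.6, the flow with a large gain solves LCP$(q,M-\varepsilon I)$ exponentially fast for every $q$ and every decomposition.

**Example 4.2.** Consider two agents joined by an edge, with $q_1=q_2=0$, $\beta>0$ and

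$$M_1=\beta\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad M_2=\beta\begin{bmatrix}0&-1\\-1&0\end{bmatrix}.$$

The sum is symmetric and positive semidefinite. Its kernel is spanned by $b=(1,1)^T$, and $h=\beta/2$. For $\beta<2$, Theorem 3.10 gives convergence at all large gains.

For $\beta>2$, look for trajectories $x_i(t)=\exp(st)\xi_ib$ with $\lambda=\mathbf Lx/s$. On this subspace, $\det P(s)=s^2(s^2+2\gamma s+4-\beta^2)$. A solution is

$$s=\sqrt{\gamma^2+\beta^2-4}-\gamma>0,\qquad\xi_1=\gamma s+2,\qquad\xi_2=s^2+(\beta+\gamma)s+2.$$

Both $\xi_i$ are positive, so this is a trajectory of (3), and it diverges for every $\gamma>0$. For instance, $\beta=3$ and $\gamma=2$ give

$$x_1=\exp(t)b,\qquad x_2=2\exp(t)b,\qquad\lambda_2=-\lambda_1=\exp(t)b.$$

## 5. CONCLUSIONS

On a connected undirected graph, the Liang–Zeng flow can be made semistable for all decompositions and all solvable right-hand sides exactly when the matrix lies in the interior of the single-agent class. At large gain it then converges globally at the rate $(1+o(1))\mu/\gamma$. For symmetric local matrices with a positive semidefinite sum, success is decided by the inequality $h<1$.

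Our gain bounds come from compactness arguments and are not explicit. We give a finite test for membership in $\mathcal S$ only when some positive row scaling of the matrix is positive semidefinite. The exact threshold for nonsymmetric singular data is left open.

## REFERENCES

[1] S. P. Bhat and D. S. Bernstein: Nontangency-based Lyapunov tests for convergence and stability in systems having a continuum of equilibria. SIAM J. Control Optim. *42* (2003), 1745–1775.

[2] H. Brézis: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam 1973.

[3] K. Chakrabarti and M. Baranwal: On linear convergence of PI consensus algorithm under the restricted secant inequality. arXiv:2310.00419.

[4] R. W. Cottle, J.-S. Pang, and R. E. Stone: The Linear Complementarity Problem. SIAM, Philadelphia 2009.

[5] C. M. Dafermos and M. Slemrod: Asymptotic behavior of nonlinear contraction semigroups. J. Funct. Anal. *13* (1973), 97–106.

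[6] B. Evens, P. Latafat, and P. Patrinos: Spingarn's method and progressive decoupling beyond elicitable monotonicity. arXiv:2504.00836.

[7] P. Freitas: On some eigenvalue problems related to the wave equation with indefinite damping. J. Differential Equations *127* (1996), 320–335.

[8] I. Karatzas and S. E. Shreve: Brownian Motion and Stochastic Calculus. Second edition. Springer, New York 1991.

[9] J. Kim, J. Yang, H. Shim, J.-S. Kim, and J. H. Seo: Robustness of synchronization of heterogeneous agents by strong coupling and a large number of agents. IEEE Trans. Automat. Control *61* (2016), 3096–3102.

[10] S. Lee and H. Shim: Blended dynamics approach to distributed optimization: sum convexity and convergence rate. Automatica *141* (2022), 110290.

[11] J. Li, Q. Guo, and D. Meng: Projection-free gradient tracking neurodynamic for distributed nonnegative sparse optimization. arXiv:2611.07643.

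[12] W. Li, X. Zeng, S. Liang, and Y. Hong: Exponentially convergent algorithm design for constrained distributed optimization via non-smooth approach. arXiv:2001.00509.

[13] S. Liang and X. Zeng: Multi-agent network flows that solve linear complementarity problems. Kybernetika *54* (2018), 542–556.

[14] Z.-Q. Luo and P. Tseng: Error bounds and convergence analysis of feasible descent methods: a general approach. Ann. Oper. Res. *46* (1993), 157–178.

[15] W. Retnaraj, S. Betteti, A. Davydov, F. Bullo, and J. Cortés: Timescale limits of linear-threshold networks. arXiv:2604.16710.

[16] S. M. Robinson: Some continuity properties of polyhedral multifunctions. Math. Programming Study *14* (1981), 206–214.

[17] R. T. Rockafellar: Progressive decoupling of linkages in optimization and variational inequalities with elicitable convexity or monotonicity. Set-Valued Var. Anal. *27* (2019), 863–893.

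[18] J. Wang and N. Elia: Control approach to distributed optimization. In: Proc. 48th Allerton Conference on Communication, Control, and Computing 2010, pp. 557–561.

[19] L. Wang and G. Shi: Distributed Flow Computing. arXiv:2612.34330.

[20] X. Yi, S. Zhang, T. Yang, T. Chai, and K. H. Johansson: Linear convergence of first- and zeroth-order primal-dual algorithms for distributed nonconvex optimization. arXiv:1912.12110.

[21] J. Zhang and Z.-Q. Luo: A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization. SIAM J. Optim. *30* (2020), 2272–2302.
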